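# A Short Analysis of Quantum LARS for the Pathwise Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doriguello, Lim, Pun, Rebentrost, and Vaidya showed that the LARS algorithm for the Lasso tolerates approximate joining times, and derived quantum and dequantised pathwise algorithms from this. We give a short proof of their robustness theorem and of their runtimes, as corrected in the revision of their paper. The proof rests on one identity: the normalised correlations are affine in $1/\lambda$, with slope zero on the active set. It needs no dual problem, no comparison of pseudoinverses across a kink, and no error analysis of quotients. We also prove that the correction is necessary, since the smaller runtime originally stated is false for their algorithm.

## 1 Introduction

When a regression problem has many more features than observations, one usually looks for a sparse fit. Given $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$, the Lasso does so by minimising

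$$
\mathcal L^{(\lambda)}(\beta)\triangleq\tfrac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1 .
$$

A good value of $\lambda>0$ is rarely known in advance, so one wants solutions along a range of values. Such a family is called a *regularisation path*.

### 1.1 Least Angle Regression algorithm

LARS [3, 4] follows a piecewise linear path as $\lambda$ decreases. It keeps an *active set* $\mathcal A$ outside which the coefficients vanish. A segment ends at a *crossing time*, when an active coefficient reaches zero, or at a *joining time*, when an index in $\mathcal I\triangleq[d]\setminus\mathcal A$ has to become active. Finding the joining time directly costs $O(n|\mathcal I|)$. Doriguello *et al.* [1] speed up this search by solving it approximately on a quantum computer.

### 1.2 Our work

The main theorem of [1] has a correctness part and a runtime part, and we prove both. Write $M\triangleq\max_{i,j}|X_{ij}|$. The *mutual incoherence* $\alpha_{\mathcal A}$ and *mutual overlap* $\gamma_{\mathcal A}$ are numbers such that

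$$
\max_{j\notin\mathcal A}\|X_{\mathcal A}^+X_j\|_1\le\alpha_{\mathcal A},\tag{1}
$$

$$
\|X^\top r\|_\infty\ge\gamma_{\mathcal A}M\|r\|_1\quad\text{for } r=y-X_{\mathcal A}X_{\mathcal A}^+y.\tag{2}
$$

**Result 1** (Informal version of Theorem 5). *If LARS overestimates each joining time by a factor of at most $(1-\frac{\epsilon}{1+\alpha_{\mathcal A}})^{-1}$, its path is still continuous and piecewise linear, and it minimises $\mathcal L^{(\lambda)}$ up to $\lambda\epsilon\|\beta(\lambda)\|_1$.*

**Result 2** (Informal version of Theorem 6). *If $\alpha_{\mathcal A},\gamma_{\mathcal A}\in(0,1)$, one iteration costs $O(n|\mathcal A|+|\mathcal A|^2)$ plus either $\widetilde O(K\sqrt{|\mathcal I|})$ quantumly or $\widetilde O(K^2|\mathcal I|)$ classically, where*

$$
K\le\frac{\gamma_{\mathcal A}^{-1}+\sqrt{n|\mathcal A|}\,M\|X_{\mathcal A}^+\|_2}{(1-\alpha_{\mathcal A})\epsilon}.\tag{3}
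$$

Two versions of the runtime must be distinguished. The text accepted in March 2025 [1] has $\sqrt n$ in place of $\sqrt{n|\mathcal A|}$. Its proof bounds $\|(X_{\mathcal A}^+)^\top\eta\|_1$ by $\|X_{\mathcal A}^+\|_\infty\|\eta\|_\infty$, which fails for an identity matrix and an all-ones vector. The authors' revision [2, Result 2] states (3), under the added hypothesis $\alpha_{\mathcal A}<1-\epsilon$. We prove (3) without that hypothesis. We do not prove the earlier runtime in general, because it is false for the algorithm it describes.

**Result 3** (Informal version of Propositions 7 and 9). *The quantum search for a joining variable can require the extra factor $\sqrt{|\mathcal A|}$. The earlier runtime does hold if a single overlap $\gamma$ is used for all sets and $\lambda$ stays within a factor $\operatorname{poly}(nd)$ of its initial value.*

We keep the algorithm of [1], its approximate Karush–Kuhn–Tucker (KKT) conditions, and its standard quantum subroutines. Table 1 lists what is replaced. Our argument also determines the sign of an entering variable's correlation, where [1] bounds only its absolute value.

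| Task | Proof in [1] | This paper |
|---|---|---|
| Passing a kink | Separate pseudoinverse and minimum-norm arguments for deletion and insertion | The active null space never grows |
| Early entry | A chain of triangle and Hölder estimates | Read off from an identity |
| Objective error | Dual problem and duality gap | One tangent inequality |
| Inner products | Positive and negative parts, and a separate classical lemma | One biased coin for both models |
| Error in joining times | A lemma on quotients, with two precisions | One fixed-point inequality |

*Table 1: Comparison with the accepted text. From the revision [2] we use only its introduction, which describes the same KKT and duality-gap method.*

Section 2 fixes the model. Sections 3 and 4.1 contain the whole proof of Results 1 and 2. Sections 4.2 and 5 concern only the earlier runtime, and Section 6 states an open question.

### 1.3 Related work

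Apart from [1, 2], the closest work is that of Mairal and Yu [6], whose approximate homotopy algorithm uses relaxed optimality conditions and normalised correlations. The formulas for joining and crossing times follow Tibshirani [5]. Das *et al.* [7] observe, for block LARS, that unequal active correlations shrink at a common rate.

Our individual tools are familiar. The use of (1) to bound inactive correlations appears in Tropp [8], and the tangent inequality underlies the Frank–Wolfe gap [9]. That a column correlated with a least-squares residual lies outside the current span is standard for orthogonal matching pursuit. Encoding a mean in a coin is the usual route to quantum mean estimation [11].

Chen and de Wolf [10] combined inner-product estimation with approximate minimum finding for the norm-constrained Lasso. Our lower bound borrows their idea of hiding a slightly biased column.

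## 2 Preliminaries

### 2.1 Notations

Let $[d]\triangleq\{1,\dots,d\}$. We write $X_j$ for a column of $X$, $X_{\mathcal A}$ for the columns indexed by $\mathcal A$, and $X_{\mathcal A}^+$ for the Moore–Penrose inverse. The products $X_{\mathcal A}X_{\mathcal A}^+$ and $X_{\mathcal A}^+X_{\mathcal A}$ are the orthogonal projectors onto the column and row spaces. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest $\ell_1$-norm of a row. The notation $\widetilde O$ hides polylogarithmic factors.

### 2.2 Computational model

We use the model of [1]. Arithmetic has unit cost. Entries of $X$ can be read classically in constant time, and in superposition in time $\operatorname{polylog}(nd)$. A classically writable, quantum-readable memory (QRAM) holds $O(n)$ numbers.

The parameters $M,\alpha_{\mathcal A},\gamma_{\mathcal A}$ are known. Costs per iteration exclude the initial computation of $\|X^\top y\|_\infty$.

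**Fact 1** ([12]; [10, Theorem 2.12]). *Given $w\in\mathbb R^n\setminus\{0\}$, a binary tree of partial sums, built in time $O(n)$, lets one sample $i$ with probability $|w_i|/\|w\|_1$, or prepare $\sum_i\sqrt{|w_i|/\|w\|_1}\,|i\rangle$, in time $\operatorname{polylog} n$.*

**Fact 2** ([13]). *When one column is inserted or deleted, $X_{\mathcal A}^+$ can be updated in time $O(n|\mathcal A|+|\mathcal A|^2)$.*

### 2.3 Quantum subroutines

**Fact 3** ([14, Theorem 12] with median amplification; [15]). *The heads probability of a coin can be estimated within $\tau$, with failure probability at most $\delta$, from $O(\tau^{-2}\log(2/\delta))$ tosses. If a unitary prepares the coin, a unitary circuit with $O(\tau^{-1}\log(2/\delta))$ calls to it and its inverse suffices.*

**Fact 4** ([10, Theorem 2.4]; [16] for $\zeta=0$). *Let $z_1,\dots,z_m\in\mathbb R$. Suppose that a unitary, on input $j$, produces an estimate within $\zeta$ of $z_j$ except with probability $c\delta^4/m$, where $c>0$ is a small absolute constant. Then $O(\sqrt m\log(2/\delta))$ calls to it and its inverse find, with probability at least $1-\delta$, an index $j$ with $z_j\ge\max_i z_i-2\zeta$.*

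Both routines have polylogarithmic gate overhead per call. The second only compares estimates, so it need not be told $\zeta$.

## 3 Lasso path and the LARS algorithm

### 3.1 The approximate LARS algorithm

**Algorithm 1.** Set $\lambda_0=\|X^\top y\|_\infty$ and $\beta(\lambda)=0$ for $\lambda\ge\lambda_0$. Let $\mathcal A$ be any non-empty set of indices with $|X_i^\top y|=\lambda_0$, and give them the signs $s_i=\operatorname{sign}(X_i^\top y)$. For $t=0,\dots,T-1$, while $\lambda_t>0$ and $\mathcal I\ne\varnothing$:

1. Compute
$$
u=\frac{y-X\beta(\lambda_t)}{\lambda_t},\quad \mu=X_{\mathcal A}^+y,\quad\theta=X_{\mathcal A}^+u,\quad r=y-X_{\mathcal A}\mu,\quad v=X_{\mathcal A}\theta,
$$
and $\lambda^{\rm cross}=\max\big(\{0\}\cup\{\mu_i/\theta_i: i\in\mathcal A,\ s_i\theta_i<0\}\big)$.

2. Define, without computing them, $a=X^\top v$ and $b=X^\top r$. For $j\in\mathcal I$ define $s_j=\operatorname{sign}(b_j)$ and
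$$
\Lambda_j=\frac{|b_j|}{1-s_ja_j},\qquad\lambda^{\rm join}=\max_{j\in\mathcal I}\Lambda_j,
$$
where $\operatorname{sign}(0)=0$. With $\rho=1-\frac{\epsilon}{1+\alpha_{\mathcal A}}$, **select** any $j^*\in\mathcal I$ such that $\Lambda_{j^*}\ge\rho\lambda^{\rm join}$.

3. Set $\lambda_{t+1}=\min\{\lambda_t,\max\{\lambda^{\rm cross},\Lambda_{j^*}/\rho\}\}$. On $[\lambda_{t+1},\lambda_t)$ put $\beta_{\mathcal A}(\lambda)=\mu-\lambda\theta$ and $\beta_{\mathcal I}(\lambda)=0$.

4. If $\lambda_{t+1}=0$, stop. If $\lambda_{t+1}=\lambda^{\rm cross}$, remove from $\mathcal A$ an index attaining $\lambda^{\rm cross}$. Otherwise add $j^*$ to $\mathcal A$, with sign $s_{j^*}$.

This is Algorithm 3 of [1], since $\theta=(X_{\mathcal A}^\top X_{\mathcal A})^+X_{\mathcal A}^\top u$. We have made two usual conventions explicit. The sign in a joining time is that of $b_j$, and a coefficient moving away from zero in the direction $s_i$ does not count as crossing. If the run ends at a positive $\lambda$, the path is defined down to that value.

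### 3.2 Robustness

**Theorem 5.** *Let $X$ and $y$ be arbitrary. Suppose that (1) holds and $0\le\epsilon<1+\alpha_{\mathcal A}$ for each active set encountered. For any valid selections, Algorithm 1 produces a continuous piecewise linear path with at most $T$ kinks, and at every $\lambda>0$ on this path*

$$
\mathcal L^{(\lambda)}(\beta(\lambda))-\min_{\beta'}\mathcal L^{(\lambda)}(\beta')\le\lambda\epsilon\|\beta(\lambda)\|_1 .
$$

The upper limit on $\epsilon$ only says that $\rho>0$. We assume neither $\alpha_{\mathcal A}<1$ nor any rank condition.

*Proof.* Let $\eta(\lambda)\triangleq X^\top(y-X\beta(\lambda))/\lambda$. We show by induction that the algorithm maintains

$$
\|\eta\|_\infty\le1,\qquad\beta_{\mathcal I}=0,\qquad s_i\beta_i\ge0\ \text{ and }\ s_i\eta_i\ge1-\epsilon\quad(i\in\mathcal A).\tag{4}
$$

This suffices. Indeed, (4) gives $\eta^\top\beta\ge(1-\epsilon)\|\beta\|_1$ and $\eta^\top\beta'\le\|\beta'\|_1$ for every $\beta'$. The squared loss lies above its tangent at $\beta$, so

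$$
\mathcal L^{(\lambda)}(\beta')\ge\tfrac12\|y-X\beta\|_2^2-\lambda\eta^\top(\beta'-\beta)+\lambda\|\beta'\|_1\ge\mathcal L^{(\lambda)}(\beta)-\lambda\epsilon\|\beta\|_1 .
$$

The same line covers $\lambda>\lambda_0$, where $\beta=0$ and $\|\eta\|_\infty\le1$. Condition (4) holds at $\lambda_0$. Assume that it holds at the start of iteration $t$.

*Continuity.* We have $\mu-\lambda_t\theta=X_{\mathcal A}^+X_{\mathcal A}\beta_{\mathcal A}(\lambda_t)$. So the new segment starts at $\beta(\lambda_t)$, provided that this vector is orthogonal to $N_{\mathcal A}\triangleq\{z:Xz=0,\ z_{\mathcal I}=0\}$. This is clear for $t=0$. It persists because each segment is orthogonal to its own $N_{\mathcal A}$, as $\mu$ and $\theta$ lie in the row space, and because $N_{\mathcal A}$ never grows. For the last claim, an entering column has $X_{j^*}^\top r=b_{j^*}\ne0$ while $X_{\mathcal A}^\top r=0$, so it lies outside the span of the active columns.

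*Along the segment.* The residual is $r+\lambda v$, and therefore

$$
\eta(\lambda)=a+b/\lambda,\qquad b_{\mathcal A}=0.\tag{5}
$$

Every coordinate with $b_j=0$, and in particular every active one, is constant.

If $b_j\neq0$, then $s_j\eta_j=s_ja_j+|b_j|/\lambda$ starts in $[-1,1]$ and increases as $\lambda$ decreases. Hence $s_ja_j<1$, and we may write

$$
s_j\eta_j(\lambda)=1-(1-s_ja_j)(1-\Lambda_j/\lambda).\tag{6}
$$

Thus $\Lambda_j\le\lambda_t$, and $|\eta_j|\le1$ on $[\Lambda_j,\lambda_t]$.

Similarly, as $\lambda$ decreases, $s_i\beta_i$ decreases only if $s_i\theta_i<0$, and it then stays non-negative down to $\mu_i/\theta_i\le\lambda_t$. Step 3 therefore gives $\lambda_{t+1}\ge\max\{\lambda^{\rm cross},\lambda^{\rm join}\}$, and (4) holds on the whole segment.

*Updating $\mathcal A$.* The index that moves has coefficient zero, so only $s_j\eta_j\ge1-\epsilon$ for an entering index $j=j^*$ remains to be checked. Since $v$ lies in the span of the active columns,

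$$
|a_j|=|(X_{\mathcal A}X_{\mathcal A}^+X_j)^\top v|=|(X_{\mathcal A}^+X_j)^\top\eta_{\mathcal A}|\le\alpha_{\mathcal A}\qquad(j\in\mathcal I).\tag{7}
$$

An index enters only when $\lambda_{t+1}\le\Lambda_j/\rho$. Then (6) gives

$$
s_j\eta_j(\lambda_{t+1})\ge1-(1+\alpha_{\mathcal A})(1-\rho)=1-\epsilon.\qquad\blacksquare
$$

## 4 Quantum algorithms

### 4.1 Exact, approximate, and dequantised LARS

It remains to implement the selection in Step 2. We start from a single index, so the active columns stay independent and $|\mathcal A|\le n$. A sorted list of $\mathcal A$ then fits in the QRAM and lets us index $\mathcal I$ by binary search.

**Theorem 6.** *Let $T\in\mathbb N$ and $\delta\in(0,1)$. With probability at least $1-\delta$, a path as in Theorem 5 can be computed in time $O(n|\mathcal A|+|\mathcal A|^2)$ per iteration, plus the following selection cost.*

*(a) For $\epsilon=0$, quantum time $O\big(n\sqrt{|\mathcal I|}\log(2T/\delta)\operatorname{polylog}(nd)\big)$.*

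*(b) Let $\epsilon\in(0,1]$, and suppose that (1) and (2) hold with $\alpha_{\mathcal A},\gamma_{\mathcal A}\in(0,1)$ for each active set encountered. Then the quantum and classical times are, respectively,*

$$
O\big(K\sqrt{|\mathcal I|}\log^2(2T/\delta)\operatorname{polylog}(nd)\big)\quad\text{and}\quad O\big(K^2|\mathcal I|\log(2Td/\delta)\operatorname{polylog}n\big),
$$

*where $K\triangleq\dfrac{\gamma_{\mathcal A}^{-1}+M\|v\|_1}{(1-\alpha_{\mathcal A})\epsilon}$ satisfies (3).*

Any larger admissible $\epsilon$ is below $2$, so running with $\epsilon=1$ meets the same bounds.

*Proof.* By Facts 1 and 2, everything except the selection costs $O(n|\mathcal A|+|\mathcal A|^2)$. This includes storing $r$ and $v$ and computing the single value $\Lambda_{j^*}$ exactly. By Theorem 5 and a union bound, it suffices that each selection fail with probability at most $\delta/T$, given that the earlier ones were valid.

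For (a), evaluate $\Lambda_j$ exactly with $O(n)$ queries and apply Fact 4.

For (b), drop the subscript $\mathcal A$ from $\alpha$ and $\gamma$. For non-zero $w\in\{r,v\}$, sample $i$ with probability $|w_i|/\|w\|_1$, then toss a coin with heads probability $\frac12(1+\operatorname{sign}(w_i)X_{ij}/M)$. Overall,

$$
\mathbb P[\text{heads}]=\frac12+\frac{X_j^\top w}{2M\|w\|_1}.
$$

Fact 1, one query to $X$, and a controlled rotation prepare the same coin coherently in $j$. Estimating its heads probability within $1/(16K)$ gives $\widetilde a_j$ and $\widetilde b_j$ with

$$
|\widetilde a_j-a_j|\le\frac{M\|v\|_1}{8K},\qquad|\widetilde b_j-b_j|\le\frac{M\|r\|_1}{8K}.
$$

If $w=0$, use the estimate $0$. Clip $\widetilde a_j$ to $[-\alpha,\alpha]$, which by (7) does not increase its error, and compute $\widetilde\Lambda_j$ from the estimates by the formula in Step 2.

That formula makes $\Lambda_j$ a fixed point, $\Lambda_j=|b_j+\Lambda_ja_j|$, and likewise $\widetilde\Lambda_j=|\widetilde b_j+\widetilde\Lambda_j\widetilde a_j|$. The first equation gives $|b_j|\le2\Lambda_j$. Together with $b_{\mathcal A}=0$ and (2), this yields

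$$
M\|r\|_1\le2\lambda^{\rm join}/\gamma.\tag{8}
$$

Subtracting the two equations gives

$$
|\widetilde\Lambda_j-\Lambda_j|\le|\widetilde b_j-b_j|+\Lambda_j|\widetilde a_j-a_j|+\alpha|\widetilde\Lambda_j-\Lambda_j|,
$$

and hence

$$
|\widetilde\Lambda_j-\Lambda_j|\le\frac{2\gamma^{-1}+M\|v\|_1}{8K(1-\alpha)}\,\lambda^{\rm join}\le\frac\epsilon4\,\lambda^{\rm join}.
$$

Quantumly, apply Fact 4 with failure probability $\delta/T$. Classically, compute every estimate with failure probability $\delta/(Td)$ and take the largest. Either way $\Lambda_{j^*}\ge(1-\epsilon/2)\lambda^{\rm join}\ge\rho\lambda^{\rm join}$, and Fact 3 gives the stated costs.

Finally, $v=(X_{\mathcal A}^+)^\top\eta_{\mathcal A}$ and $\|\eta\|_\infty\le1$. So $\|v\|_1\le\sqrt n\|v\|_2\le\sqrt{n|\mathcal A|}\,\|X_{\mathcal A}^+\|_2$, which is (3). $\blacksquare$

### 4.2 Uniform mutual overlap

The algorithm computes $\|v\|_1$, so it benefits from any other bound on this norm.

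**Proposition 7.** *In Theorem 6(b), suppose that (2) holds with a common $\gamma$ for the empty set and for all active sets up to iteration $t$. Then at that iteration*

$$
M\|v\|_1\le\gamma^{-1}\big(3+2\ln(\lambda_0/\lambda_t)\big).
$$

*Proof.* Let $u(\lambda)=(y-X\beta(\lambda))/\lambda$. Condition (2) for the empty set gives $M\|u(\lambda_0)\|_1\le1/\gamma$. On segment $\ell$ we have $u(\lambda)=v+r/\lambda$ and $\lambda^{\rm join}\le\lambda_{\ell+1}$, so (8) gives

$$
M\|u(\lambda_{\ell+1})-u(\lambda_\ell)\|_1\le\frac2\gamma\Big(1-\frac{\lambda_{\ell+1}}{\lambda_\ell}\Big)\le\frac2\gamma\ln\frac{\lambda_\ell}{\lambda_{\ell+1}}.
$$

Sum over $\ell<t$. Passing to $v=u(\lambda_t)-r/\lambda_t$ adds at most $2/\gamma$, again by (8). $\blacksquare$

For $\lambda_t\ge\lambda_0/\operatorname{poly}(nd)$ this gives $K=\widetilde O\big(1/(\gamma(1-\alpha_{\mathcal A})\epsilon)\big)$. In this regime the earlier runtime holds even without its term in $\|X_{\mathcal A}^+\|_2$.

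## 5 Query lower bound for the joining variable

We now show that the earlier runtime fails in general. We use a special case of the adversary bound.

**Fact 8** ([17, Theorem 2]). *Let $P$ and $Q$ be disjoint sets of binary strings. Suppose that each string of $P$ has at least $p$ neighbours in $Q$ at Hamming distance one, and each string of $Q$ has at least $q$ such neighbours in $P$. Distinguishing $P$ from $Q$ with bounded error takes $\Omega(\sqrt{pq})$ quantum queries.*

**Proposition 9.** *Let $k$ be a sufficiently large power of $4$, $T=k$, and $\epsilon=1/5$. There is a family of inputs with $n,d=\operatorname{poly}(k)$ and $d\ge n^2k^2$, all sharing $y$ and the first $k$ columns, with the following properties.*

1. *Every set $S$ of size at most $T$ satisfies (1) and (2), with $\alpha_S=1/3$ and some $\gamma_S>0$ common to the family.*
2. *Every valid run reaches $\mathcal A=[k]$, $\lambda=2$, $\beta=0$. There one may take $\gamma_{\mathcal A}=1/2$, and $\sqrt n\,M\|X_{\mathcal A}^+\|_2\le2$.*
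3. *Given this state, making a valid selection with probability at least $2/3$ takes $\Omega(\sqrt{kd})$ quantum queries, or $\Omega(\sqrt k\,d)$ classical queries, to $X$.*

At this iteration the runtimes stated in [1] are $\widetilde O(\sqrt d)$ and $\widetilde O(d)$, which is impossible. The quantum bound from (3) is $\widetilde O(\sqrt{kd})$, which is tight up to logarithmic factors.

*Proof.* Put $L=8\sqrt k$, $m=k^3$, $N=kLm$, $D=k^{12}$, $n=N+1$, and $d=k+D$. Let $H$ be the $k\times k$ tensor power of $J_4-2I_4$, where $J_4$ is the all-ones matrix. Its columns are orthogonal $\pm1$ vectors, each with sum $\sqrt k$.

The hidden data are strings $x_1,\dots,x_D\in\{\pm1\}^L$. All have sum $0$, except for at most one *marked* string with sum $2$. Let $z_j$ be the concatenation of $m$ permuted copies of $x_j$, with permutations to be fixed below. Define

$$
X_i=(0,\ H_i\otimes\mathbf 1_{Lm})\quad(i\in[k]),\qquad X_{k+j}=(1,\ \mathbf 1_k\otimes z_j)\quad(j\in[D]),
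$$

and $y=e_1+2v$, where $v=\frac1N\sum_{i\le k}X_i$ and $e_1$ is the first coordinate vector.

*Inner products.* The first $k$ columns are orthogonal, with squared norm $N$. For $i\le k$, the product $X_i^\top X_{k+j}$ is $2m\sqrt k=N/(4k)$ if $x_j$ is marked, and $0$ otherwise.

Choose all permutations independently and uniformly. Fix $j\ne j'$ and two strings, at least one with sum $0$. Then $z_j^\top z_{j'}$ is a sum of $m$ independent centred variables in $[-L,L]$. By Hoeffding's inequality [15], its absolute value exceeds $Lm/(5k)$ with probability at most $2e^{-k/50}$. There are at most $D^24^L=e^{O(\sqrt k)}$ such events, so we can fix permutations that avoid them all. Since $1+N/(5k)\le N/(4k)$, any two distinct columns then have inner product at most $N/(4k)$ in absolute value, throughout the family.

*Property 1.* Let $|U|\le2k$, $j\notin U$, and $w=X_U^+X_j$. The normal equations $X_U^\top X_Uw=X_U^\top X_j$ give $4k|w_i|\le1+\|w\|_1-|w_i|$. Summing over $i$,

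$$
\|w\|_1\le\frac{|U|}{4k+1-|U|}.
$$

This is below $1$, and below $1/3$ when $|U|\le k$, which proves (1).

For (2), take $U=S\cup[k]$, $j\notin U$, and $q=X_j-X_Uw$. The least-squares residual $r_S$ differs from $e_1$ by a vector in the span of $X_U$, and $q$ is orthogonal to that span. Hence $q^\top r_S=q^\top e_1\ge1-\|w\|_1>0$. As $q$ is a combination of columns of $X$, we get $X^\top r_S\ne0$. The family is finite, so a common $\gamma_S>0$ exists.

*Property 2.* We have $X_i^\top y=2$ for $i\le k$, and $X_i^\top y\in\{1,3/2\}$ otherwise. So the run starts inside $[k]$ at $\lambda_0=2$. While some $i\le k$ is inactive, orthogonality gives $\Lambda_i=2$ and $\theta=\mathbf 1/N$. Thus $\lambda$ stays at $2$ and no index leaves. By (4), no index outside $[k]$ enters, since its normalised correlation is at most $3/4<1-\epsilon$.

Once $\mathcal A=[k]$, the vectors of Step 1 are $r=e_1$ and the $v$ defined above. Also $M=1$ and $\|X_{\mathcal A}^+\|_2=N^{-1/2}$, which gives the stated parameters.

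*Property 3.* Every inactive column now has $b_j=1$. A marked column has $a_j=1/4$ and $\Lambda_j=4/3$, while the others have $a_j=0$ and $\Lambda_j=1$. Since $\rho=17/20>3/4$, a valid selection returns the marked column if there is one. Reading the returned string with $L$ more queries therefore decides whether a marked string exists. Each query to $X$ costs $O(1)$ queries to the hidden strings.

Each unmarked input has $DL/2$ marked neighbours, and each marked input has $L/2+1$ unmarked neighbours. Fact 8 gives $\Omega(L\sqrt D)=\Omega(\sqrt{kd})$. A classical algorithm run on an unmarked input must read each of its $DL/2$ entries equal to $-1$ with probability at least $1/3$, which gives $\Omega(\sqrt k\,d)$. $\blacksquare$

## 6 Discussion and future work

Identity (5) explains why errors do not accumulate in approximate LARS. A variable that enters early does so with a deficit of at most $\epsilon$ in its normalised correlation, and this deficit is frozen for as long as the variable stays active.

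Proposition 9 concerns searches that start afresh from the current state, as those of [1] do. It does not exclude a different algorithm that keeps information about inactive columns between iterations. We leave open whether such an algorithm can avoid the factor $\sqrt{|\mathcal A|}$ on average along a path.
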